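\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\veps}{\varepsilon}
\newcommand{\kmed}{{\textsc{$k$-median}}\xspace}
\newcommand{\kmean}{{\textsc{$k$-means}}\xspace}
\newcommand{\cost}{{\mathsf{cost}}}
\newcommand{\opt}{{\mathsf{opt}}}
\newcommand{\Ball}{{\mathsf{Ball}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tV}{\widetilde V}

\title{Optimal Universal Weak Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\alpha$-universal weak coreset is a pair $(J,S)$, where $J$ is a set of candidate centers that serves any clustering of the data within a factor $\alpha+\veps$ of its best cost, and $S$ is a weighted summary on which centers from $J$ can be evaluated. Jaiswal and Kumar constructed such pairs of size $\poly(k/\veps)$ in general metrics, with $\alpha=3$ for $k$-median and $\alpha=9$ for $k$-means. They asked whether smaller factors are possible at a size independent of the input. We determine the best factors for every $k$: they are $3-2/k$ and $9-8/k$. Our coresets attain these factors, have size $\tilde O(k/\veps^2)$, are computed in time $\poly(k/\veps)\cdot n\log n$, and serve all clusterings simultaneously. For fixed $k\ge2$, any smaller factor requires $n^{\Omega(1)}$ candidate centers. The $k$-means bound comes from a spectral inequality. The $k$-median bound comes from a convex relaxation in which each point pays the square of its average square-root distance.
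\end{abstract}

\section{Introduction}
In center-based clustering, the input is a set $X$ of points and a set $F$ of possible center locations in a metric space with distance $D$. A solution splits $X$ into clusters $X_1,\dots,X_k$, gives cluster $X_i$ a center $c_i\in F$, and pays $\sum_i\sum_{x\in X_i}D(x,c_i)^z$. The case $z=1$ is \kmed and the case $z=2$ is \kmean. In a \emph{constrained} problem only some partitions are allowed, for instance those with balanced cluster sizes or with fair representation of groups. A point may then be served by a center other than its nearest one.

A coreset is a small weighted subset of $X$ that preserves the cost of every choice of centers. In general metrics its size must grow logarithmically with $n=|X|+|F|$~\cite{bbh20}. A \emph{weak} coreset~\cite{fms07} escapes this bound by compressing $F$ as well. It names a small set $J\subseteq F$ that contains a good solution, and it preserves costs only for centers in $J$.

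Jaiswal and Kumar~\cite{jk24} carried this idea over to constraints that are unknown when the summary is built. In their \emph{$\alpha$-universal weak coreset}, $J$ must contain $(\alpha+\veps)$-approximate centers for an arbitrary target clustering. Their main theorems give size $\poly(k/\veps)$ with $\alpha=3^z$ in general metrics, and with $\alpha=2^z$ when $X\subseteq F$. They leave open whether $\alpha<3$ for \kmed, or $\alpha<9$ for \kmean, can be achieved at any size independent of $n$.

\paragraph{Going below the factor $3^z$} We answer this question by finding the exact threshold, which is
\[
\alpha_{k,z}:=3^z-\frac{3^z-1}{k},\qquad\text{that is,}\qquad \alpha_{k,1}=3-\frac2k,\quad \alpha_{k,2}=9-\frac8k .
\]

\noindent\underline{Informal result}: {\it Every metric instance has a $(3-2/k)$-universal weak coreset for \kmed and a $(9-8/k)$-universal weak coreset for \kmean, of size $\tilde O(k/\veps^2)$ and computable in time near-linear in $n$. For every $k\geq 2$, no smaller factor is possible at a size independent of $n$. When $X\subseteq F$, the known factors $2$ and $4$ are optimal.}

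\medskip
The factors $3$ and $9$ can therefore be improved for every $k$, for example to $2$ and $5$ when $k=2$, but not by a constant independent of $k$. Our guarantee also has a stronger order of quantifiers. In~\cite{jk24}, each fixed target clustering is served with high probability. Here, with high probability, all target clusterings are served. Our construction time has one factor of $\log n$ that theirs does not.

The factor $3^z$ arises as follows. When the center $f$ of a target cluster is replaced by some $g\in J$, each point of the cluster travels to $f$, then to a point served by $g$, and then to $g$. Points that are themselves served by $g$ avoid this detour. If $J$ carries a solution with only $k$ centers, some $g$ serves a $1/k$ fraction of the cluster, which suggests a saving of $(3^z-1)/k$. The difficulty is that this fraction may account for little of the cluster's cost.

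For \kmean, we show that the saving is nevertheless realized. The excess cost is controlled by a self-adjoint operator of norm at most $2-2/k$. For \kmed the same averaging leaves an error term, which we cancel through the choice of $J$. We open $k$ centers fractionally and minimize $\sum_x(\E\sqrt{D(x,g)})^2$, where $g$ is the random center serving $x$. The first-order optimality condition of this convex program says precisely that the error terms have a nonpositive sum, whatever the target clustering is. Sampling from the fractional solution then gives a small set $J$.

\paragraph{Related work}
The set $J$ of~\cite{jk24} comes from the sampling algorithm of Goyal, Jaiswal and Kumar~\cite{gjk20}. Moving each target center to the nearest center of an optimal unconstrained solution also gives the factor $3^z$, for all clusterings at once. This argument appears in work on fair clustering by Bera et al.~\cite{bcfn19}; see also Bercea et al.~\cite{bercea19}. We know of no earlier construction with a factor below $3^z$ for general $F$. Progress since~\cite{jk24} has concerned the set $S$: the assignment-preserving coresets of~\cite{focs22} were made smaller in~\cite{hllw25,pssw26,pss26}. We use these results as black boxes, and our contribution is the set $J$.

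A similar expression occurs in metric voting. There, rules that see only top choices achieve distortion $3-2/m$ with $m$ candidates~\cite{kempe20,ghs20}, and the random replacement in our \kmean proof is a form of random dictatorship~\cite{ap17}. The voting results use the fact that every voter is at least as close to her top choice as to the benchmark. This fails in our setting, where the benchmark centers lie outside $J$. Our lower bound uses the set-system metric of Guha and Khuller~\cite{gk99}.

\paragraph{Organization} Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:construction} contains the construction and the main theorems, and Section~\ref{sec:lower} the matching lower bound. Section~\ref{sec:applications} gives applications. Two technical proofs are in Appendix~\ref{sec:proofs}.

\section{Universal Weak Coreset}\label{sec:def}
An instance is a tuple $(X,F,w,k)$ with finite sets $X,F$ and positive weights $w$ on $X$. Throughout, $z\in\{1,2\}$, $\veps\in(0,1/2]$ and $k\ge2$. (For $k=1$, the single best center gives $\alpha_{1,z}=1$.) We write $t_+=\max\{t,0\}$, and $\tilde O$ hides factors polylogarithmic in $k/\veps$. Distance queries and real arithmetic take unit time. ``High probability'' means probability at least $0.99$.

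An \emph{assignment} is a map $\sigma:X\times[k]\to\R_{\ge0}$ with $\sum_i\sigma(x,i)=w(x)$ for all $x$. Its cost with centers $C=(c_1,\dots,c_k)\in F^k$ is
\[
\cost_z(\sigma,C)=\sum_{i=1}^k\sum_{x\in X}\sigma(x,i)\,D(x,c_i)^z .
\]
For a nonnegative load vector $\Gamma=(t_1,\dots,t_k)$ with sum $w(X)$, let $\cost_z(X,w,C,\Gamma)$ be the minimum of $\cost_z(\sigma,C)$ over assignments with $\sum_x\sigma(x,i)=t_i$ for all $i$. The unconstrained optimum $\opt=\min_{C\in F^k}\sum_xw(x)D(x,C)^z$ is a lower bound on all these costs.

\begin{definition}[$\alpha$-Universal Weak Coreset, after \cite{jk24}]\label{def:core}
A triple $(J,S,v)$, with $J\subseteq F$, $S\subseteq X$ and weights $v$ on $S$ of total $w(X)$, is an $\alpha$-universal weak coreset if the following hold.
\begin{enumerate}
\item[(A)] For every assignment $\sigma$, $\ \min_{C\in J^k}\cost_z(\sigma,C)\le(\alpha+\veps)\min_{C\in F^k}\cost_z(\sigma,C)$.
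\item[(B)] For every $C\in J^k$ and every $\Gamma$, $\ \cost_z(X,w,C,\Gamma)\in(1\pm\veps)\,\cost_z(S,v,C,\Gamma)$.
\end{enumerate}
Its size is $|J|+|S|$.
\end{definition}

The definition in~\cite{jk24} asks only that (A) hold with high probability for each fixed $\sigma$. Our upper bounds satisfy the stronger form above, and our lower bound applies to the weaker one. As in that definition, the benchmark in (A) is the best center for each cluster separately. Two clusters may thus share a center, and we allow this on both sides of (A).

The following routine consequence, which is the way these coresets are used in~\cite{jk24}, turns a coreset into an algorithm.

\begin{theorem}\label{thm:meta}
Let $(J,S,v)$ be an $\alpha$-universal weak coreset with $\alpha\le9$, and let $\mathcal G$ be a nonempty closed set of load vectors. Put $\Psi_X(C)=\min_{\Gamma\in\mathcal G}\cost_z(X,w,C,\Gamma)$ and define $\Psi_S$ likewise. Any minimizer $\hat C$ of $\Psi_S$ over $J^k$ satisfies $\Psi_X(\hat C)\le(\alpha+O(\veps))\min_{C\in F^k}\Psi_X(C)$.
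\end{theorem}
\begin{proof}
Applying (A) to an optimal assignment gives $\min_{J^k}\Psi_X\le(\alpha+\veps)\min_{F^k}\Psi_X$. By (B), $\Psi_X(\hat C)\le\frac{1+\veps}{1-\veps}\min_{J^k}\Psi_X$.
\end{proof}

\section{Universal Weak Coreset Construction}\label{sec:construction}
We first construct $J$, and then construct $S$ for this $J$.

\medskip\noindent{\bf Constructing $J$:}
The set $J$ will be the support of a fractional solution. An \emph{opening} is a vector $y\in\R_{\ge0}^F$ with $|y|:=\sum_gy_g\ge1$. Write $y(E)=\sum_{g\in E}y_g$ and $\Ball(x,\tau)=\{g\in F:D(x,g)\le\tau\}$. Each point $x$ is served by the nearest unit of mass of $y$, with ties broken arbitrarily. This defines numbers $\phi(x,g)\in[0,y_g]$ with $\sum_g\phi(x,g)=1$. Set
\[
q=\tfrac12\ \text{ if } z=1,\qquad q=2\ \text{ if } z=2,
\]
and define
\begin{equation}\label{eq:V}
V_y(x)=\sum_{g\in F}\phi(x,g)\,D(x,g)^q=\int_0^\infty\bigl(1-y(\Ball(x,\tau))\bigr)_+\,d(\tau^q).
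\end{equation}
For functions on $X$, let $\langle U,W\rangle=\sum_xw(x)U(x)W(x)$, with norm $\|\cdot\|$. For $C\in F^k$, let $U_C(x)=\sqrt{D(x,C)}$.

\begin{definition}[Good opening]\label{def:good}
An opening $y$ is \emph{$\theta$-good} if $|y|\le k+\theta k^2$ and
\begin{itemize}
\item for $z=2$: $\ \sum_xw(x)V_y(x)\le(1+\theta)\,\opt$;
\item for $z=1$: there is a function $W\ge V_y$ with $\langle W,W-U_C\rangle\le\theta\|U_C\|^2$ for every $C\in F^k$.
\end{itemize}
\end{definition}

For $z=2$, any near-optimal solution of the usual linear relaxation is good. For $z=1$, the condition is an approximate form of first-order optimality for minimizing $\|V_y\|^2$. The construction of $J$ rests on two statements.

\begin{theorem}\label{thm:good}
If $y$ is $\theta$-good with $0\le\theta\le1/4$ and $J=\supp y$, then for every assignment $\sigma$ and every $C^*\in F^k$,
\[
\min_{C\in J^k}\cost_z(\sigma,C)\le(\alpha_{k,z}+17\theta)\,\cost_z(\sigma,C^*).
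\]
\end{theorem}

\begin{theorem}\label{thm:compute}
Given $\gamma\in(0,1/4]$, a randomized algorithm running in time $\poly(k/\gamma)\cdot n\log n$ finds, with probability at least $0.996$, a $12\gamma$-good opening whose support has size $O\bigl((k/\gamma+1/\gamma^2)\log(k/\gamma)\bigr)$.
\end{theorem}

Theorem~\ref{thm:compute} is proved in Appendix~\ref{sec:compute}. To prove Theorem~\ref{thm:good}, we consider one target cluster at a time. A cluster is described by a probability distribution $\mu$ on $X$ and a center $f\in F$. We begin with \kmean.

\begin{lemma}\label{lem:means}
Let $z=2$, and let $y$ be an opening with $|y|\le K$, where $K\ge2$. Put $A^2=\E_\mu D(x,f)^2$ and $B^2=\E_\mu V_y(x)$, with $A,B\geq0$. Then some $g\in\supp y$ satisfies
\[
\E_\mu D(x,g)^2\le B^2+4\left(1-\tfrac1K\right)(A^2+AB).
\]
\end{lemma}
\begin{proof}
Draw $x$ from $\mu$ and then $g$ from $\phi(x,\cdot)$, and let $\pi$ be the law of $g$. For $g\in\supp\pi$, let $\chi_g(x)=\phi(x,g)/y_g\in[0,1]$ and $p_g=\E_\mu\chi_g=\pi_g/y_g\in(0,1]$. Then $\E_\pi[1/p_g]\le K$. Define
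\[
a_g=\E[D(x,f)\mid g],\qquad b_g=\E[D(x,g)\mid g],\qquad \beta_g=\E[D(x,g)^2\mid g]\ge b_g^2,
\]
and $m=\E_\pi a_g=\E_\mu D(x,f)$. We have $\E_\pi\beta_g=B^2$. By Jensen's inequality, the norms in $L^2(\pi)$ satisfy $\|a\|_\pi\le A$ and $\|b\|_\pi\le B$.

Consider the self-adjoint operator $(L\xi)_g=\E_\pi\xi+(1-2p_g)\xi_g$ on $L^2(\pi)$. Its quadratic form is
\[
\langle\xi,L\xi\rangle_\pi=(\E_\pi\xi)^2+\|\xi\|_\pi^2-2\E_\pi[p\xi^2].
\]
This is at least $-\|\xi\|_\pi^2$, because $p\le1$. By Cauchy--Schwarz, $(\E_\pi\xi)^2\le K\,\E_\pi[p\xi^2]$. So the form is at most $\|\xi\|_\pi^2+(1-2/K)(\E_\pi\xi)^2\le\lambda\|\xi\|_\pi^2$, where $\lambda=2-2/K\ge1$. Hence $L$ has norm at most $\lambda$.

Now fix $g$. The triangle inequality gives $D(f,g)\le s:=a_g+b_g$. Therefore
\begin{align*}
\E_\mu D(x,g)^2&\le\E_\mu\bigl[\chi_g\,D(x,g)^2\bigr]+\E_\mu\bigl[(1-\chi_g)(D(x,f)+s)^2\bigr]\\
&\le p_g\beta_g+(A^2-p_ga_g^2)+2s(m-p_ga_g)+(1-p_g)s^2\\
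&\le\beta_g+A^2-a_g^2+2(a_g+b_g)(La)_g .
\end{align*}
The last line follows by using $p_g\beta_g\le\beta_g-(1-p_g)b_g^2$ and expanding. Its average over $\pi$ is at most
\[
B^2+A^2+(2\lambda-1)\|a\|_\pi^2+2\lambda\|a\|_\pi\|b\|_\pi\le B^2+2\lambda(A^2+AB).\qedhere
\]
\end{proof}

For \kmed, write $\kappa=1/k$. The next lemma says that if $g$ is a poor substitute for $f$, then only a small part of the cluster can be close to both of them. Its proof is in Appendix~\ref{sec:pair}.

\begin{lemma}\label{lem:pair}
Let $g\in F$ and $r>0$ satisfy $\E_\mu[D(x,g)-D(x,f)]\ge2(1-\kappa)r^2$. With $U(x)=\sqrt{D(x,f)}$, define
\[
Z(x,g)=\begin{cases}2r^2-(1-\kappa)U(x)^2-(2r-U(x))\sqrt{D(x,g)}&\text{if }U(x)\le2r,\\[2pt] 0&\text{otherwise.}\end{cases}
\]
Then $\E_\mu[Z(x,g)_+]\le\kappa^2r^2$.
\end{lemma}

The function $Z$ is affine in $\sqrt{D(x,g)}$, so its average over the centers serving $x$ depends on $y$ only through $V_y(x)$. This is the reason for taking $q=1/2$.

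\begin{lemma}\label{lem:median}
Let $z=1$, let $y$ be an opening, let $W\ge V_y$, and put $U(x)=\sqrt{D(x,f)}$. Define $r\ge0$ by
\[
2(1-\kappa)r^2=\Bigl(\min_{g\in\supp y}\E_\mu[D(x,g)-D(x,f)]\Bigr)_+ .
\]
Then $\ (1-\kappa^2|y|)\,r^2\le\E_\mu\bigl[(1-\kappa)U^2+W(W-U)\bigr]$.
\end{lemma}
\begin{proof}
Let $G=(1-\kappa)U^2+W(W-U)$. Since $W(W-U)\ge-U^2/4$ and $\kappa\le1/2$, we have $G\ge U^2/4\geq0$. This settles the case $r=0$. For $r>0$, we claim that every $x$ satisfies
\[
r^2-G(x)\le\sum_g\phi(x,g)Z(x,g).
\]
If $U(x)>2r$, the left side is negative and the right side is zero. Otherwise the right side equals
\[
2r^2-(1-\kappa)U^2-(2r-U)V_y\ \ge\ 2r^2-(1-\kappa)U^2-(2r-U)W\ =\ r^2-G+(r-W)^2,
\]
which proves the claim. Since $0\le\phi(x,g)\le y_g$, we get $r^2-G(x)\le\sum_gy_gZ(x,g)_+$. Lemma~\ref{lem:pair} applies to every $g\in\supp y$, so taking expectations gives $r^2-\E_\mu G\le|y|\kappa^2r^2$.
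\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:good}]
Let $c=\cost_z(\sigma,C^*)$ and $t_i=\sum_x\sigma(x,i)$. Clusters with $t_i=0$ may take any center of $J$, and we ignore them. For the others let $\mu_i=\sigma(\cdot,i)/t_i$, so that $\sum_it_i\mu_i=w$.

For $z=2$, apply Lemma~\ref{lem:means} to each pair $(\mu_i,c_i^*)$ with $K=k+\theta k^2$. We have $\sum_it_iA_i^2=c$ and $\sum_it_iB_i^2=\sum_xw(x)V_y(x)\le(1+\theta)c$. By Cauchy--Schwarz, $\sum_it_iA_iB_i\le(1+\theta)c$. The centers given by the lemma thus cost at most $(1+\theta)(9-8/K)c$ in total. Since $1/K\ge1/k-\theta$, this is at most $(9-8/k+17\theta)c$.

For $z=1$, apply Lemma~\ref{lem:median} to each pair $(\mu_i,c_i^*)$ with the function $W$ of Definition~\ref{def:good}. Note that $\kappa^2|y|\le\kappa+\theta$, that $W\geq 0$, and that $\sqrt{D(x,c_i^*)}\ge U_{C^*}(x)$. Summing with weights $t_i$ gives
\[
(1-\kappa-\theta)\sum_it_ir_i^2\le(1-\kappa)c+\langle W,W-U_{C^*}\rangle\le(1-\kappa+\theta)c,
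\]
where we used $\|U_{C^*}\|^2\le c$. The best centers in $J$ therefore cost at most
\[
c+2(1-\kappa)\sum_it_ir_i^2\le\Bigl(1+2(1-\kappa)\frac{1-\kappa+\theta}{1-\kappa-\theta}\Bigr)c\le(3-2\kappa+8\theta)c.\qedhere
\]
\end{proof}

\noindent{\bf Constructing the set $S$:}
We use two known results. Each can be run with any fixed success probability below one.

\begin{theorem}[{\cite{focs22}, in the form of \cite[Theorems 3 and 4]{jk24}}]\label{thm:S1}
Given an instance and a set $J\subseteq F$, a randomized algorithm computes a weighted subset of $X$ that satisfies (B) and has size $\poly(k/\veps)\log(2|J|)$. It runs in time $n\cdot\poly(k/\veps)\log(2|J|)$.
\end{theorem}

Tuples with repeated centers are covered, since the loads of equal centers can be merged.

\begin{theorem}[{finite-metric case of \cite[Theorem 1.1]{pss26}; see also \cite{pssw26}}]\label{thm:S2}
Given a weighted set in a metric space with $N$ points, a randomized polynomial-time algorithm computes a weighted subset of size $\tilde O(k\veps^{-2}\log N)$ that preserves $\cost_z(\cdot,\cdot,C,\Gamma)$ within a factor $1\pm\veps$, for all $k$-tuples $C$ in the space and all $\Gamma$. Here $\tilde O$ may also hide factors polynomial in $\log\log N$.
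\end{theorem}

Take $J$ from Theorem~\ref{thm:compute} with $\gamma=\veps/204$. By Theorem~\ref{thm:good}, it satisfies (A) with $\alpha=\alpha_{k,z}$. Apply Theorem~\ref{thm:S1} with accuracy $\veps/5$ to obtain a weighted set $S_0$ of size $\poly(k/\veps)$. Then apply Theorem~\ref{thm:S2} with accuracy $\veps/5$ to $S_0$ in the metric space $S_0\cup J$, which has $\poly(k/\veps)$ points. The resulting set $S$ satisfies (B). (The second application only lowers the size from $\poly(k/\veps)$ to $\tilde O(k/\veps^2)$.) Allowing failure probability $0.003$ in each application gives our main results.

\begin{theorem}[Main theorem: Metric \kmed]\label{thm:kmed}
Every metric instance has a $(3-2/k)$-universal weak coreset $(J,S,v)$ for \kmed with
\[
|J|=O\Bigl(\Bigl(\frac k\veps+\frac1{\veps^2}\Bigr)\log\frac k\veps\Bigr)\qquad\text{and}\qquad|S|=\tilde O\Bigl(\frac k{\veps^2}\Bigr).
\]
It can be computed with high probability in time $\poly(k/\veps)\cdot n\log n$.
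\end{theorem}

\begin{theorem}[Main theorem: Metric \kmean]\label{thm:kmean}
Every metric instance has a $(9-8/k)$-universal weak coreset for \kmean, with the same size and construction time as in Theorem~\ref{thm:kmed}.
\end{theorem}

For \kmean, an optimal unconstrained solution is a $0$-good opening. If running time is ignored, its $k$ centers alone therefore satisfy (A) with the factor $9-8/k$ and $\veps=0$.

\section{Optimality of the Factors}\label{sec:lower}
We now show that neither main theorem can be improved in its factor. The bound is unconditional and concerns only property (A).

\begin{theorem}[Main theorem: Lower bound]\label{thm:lower}
Let $k\ge2$ and $\gamma\in(0,1)$. There are instances with arbitrarily large $n$ such that the following holds for every random set $J\subseteq F$ with
\[
|J|\le\frac1{2k}\Bigl(\frac n2\Bigr)^{2\gamma^2/\ln(ek)} .
\]
There is a fixed partition $\sigma$ of $X$ for which, with probability at least $1/2$,
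\[
\min_{C\in J^k}\cost_z(\sigma,C)\ge(\alpha_{k,z}-8\gamma)\min_{C\in F^k}\cost_z(\sigma,C),
\]
and the minimum on the right is positive. The same holds for instances with $X\subseteq F$ if $\alpha_{k,z}$ is replaced by $2^z$.
\end{theorem}
\begin{proof}
Fix an integer $t\ge1/\gamma$. Let $X$ consist of $kt$ points of unit weight, and let $F$ contain a location $f_T$ for each $t$-subset $T\subseteq X$. Put $D(x,f_T)=1$ if $x\in T$ and $D(x,f_T)=3$ otherwise. Distinct points of $X$ are at distance $2$, and so are distinct points of $F$. The only possible violation of the triangle inequality is $3>1+1$. It does not occur, because two steps of length $1$ join two points of $X$ or two points of $F$. We have $n=kt+\binom{kt}{t}\le2(ek)^t$, so $|J|\le e^{2\gamma^2t}/(2k)$.

Let $(P_1,\dots,P_k)$ be a uniformly random partition of $X$ into parts of size $t$, independent of $J$. The centers $f_{P_i}$ serve it at cost $kt$. For fixed $T$ and $i$, Hoeffding's inequality for sampling without replacement~\cite{hoeffding63} gives
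\[
\Pr\bigl[|P_i\cap T|\ge(1/k+\gamma)t\bigr]\le e^{-2\gamma^2t}.
\]
With probability at least $1/2$, this event fails for all $i$ and all $f_T\in J$. In that case, serving any part from any location in $J$ costs
\[
3^zt-(3^z-1)|P_i\cap T|\ge(\alpha_{k,z}-8\gamma)t .
\]
By averaging, some fixed partition has this property with probability at least $1/2$ over $J$.

For the last claim, add the points of $X$ to $F$. Then $n=2kt+\binom{kt}t\le2(ek)^t$ still holds. A center in $X$ serves a part at cost at least $2^z(t-1)\ge(2^z-8\gamma)t$, and $\alpha_{k,z}\ge2^z$ for $k\ge2$. All costs are positive since $t\geq 2$.
\end{proof}

\section{Applications}\label{sec:applications}
The new factors carry over to the general-metric applications in~\cite{jk24}. Since (A) holds for all assignments at once, the constraints may even be chosen after looking at the coreset.

\subsection{Clustering with size-based constraints}
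In the balanced problem, the weight of cluster $i$ must lie in a given interval $[l_i,u_i]$. This includes $r$-gathering and upper bounds on cluster sizes.

\begin{theorem}
With high probability, $(\alpha_{k,z}+\veps)$-approximate centers for a feasible balanced \kmed or \kmean instance can be found in time $\poly(k/\veps)\cdot n\log n+(k/\veps)^{O(k)}$. Only the second term has to be spent again when the intervals change.
\end{theorem}
\begin{proof}
Build the coreset and apply Theorem~\ref{thm:meta} to the set of feasible load vectors. For each of the $|J|^k$ tuples $C$, the value $\Psi_S(C)$ is that of a minimum-cost flow problem with lower and upper bounds, on a network of size $\poly(k/\veps)$. Finally, rescale $\veps$ by a constant.
\end{proof}

\subsection{Fair clustering and other labeled versions}
Suppose that $X$ is divided into $m$ label classes. A load vector $\Gamma$ now prescribes how much weight of each class goes to each cluster. Fairness and diversity requirements are restrictions on such vectors.

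\begin{theorem}
Every instance with $m$ labels has an $\alpha_{k,z}$-universal weak coreset of size $\tilde O(mk/\veps^2)$, where (B) holds for all labeled load vectors.
\end{theorem}
\begin{proof}
Property (A) does not involve labels, so $J$ is unchanged. Choose a set satisfying (B) for each class separately, and take the union. For fixed $C$ and $\Gamma$, the cost is a sum of one unlabeled cost per class, and each summand is preserved within $1\pm\veps$.
\end{proof}

\subsection{Discussion and Open Problems}
Theorems~\ref{thm:kmed}--\ref{thm:lower}, together with the construction of~\cite{jk24} for $X\subseteq F$, determine the best factor in all four general-metric cases considered there. Several questions remain.

For \kmean, $k$ candidate centers suffice, whereas our set $J$ for \kmed grows with $1/\veps$. We do not know the smallest possible size in that case. We have also not treated the variant in which the $k$ centers must be distinct on both sides of (A), for which~\cite{gjk20} gives the factor $3^z$. Finally, the lower bound uses arbitrary target partitions. It does not rule out better factors for a set $J$ that only has to serve a restricted family of constraints, such as bounds on cluster sizes.

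\appendix
\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{sec:pair}
We first prove three inequalities between real numbers. The third is needed only when $k=2$.

\begin{lemma}\label{lem:scalar}
Let $0<\kappa\le1/2$ and $\delta=2(1-\kappa)$. For $0\le u\le2$ and $v\ge0$, let $Z=2-(1-\kappa)u^2-(2-u)v$.
\begin{enumerate}
\item[(a)] If $u^2+v^2>\delta$, then $Z\le\dfrac{2\kappa^2u^2}{u^2+v^2-\delta}$.
\item[(b)] If $v^2-u^2\ge4/3$, then $Z\le0$.
\item[(c)] If $\kappa=1/2$, $u^2+v^2\ge1$ and $v^2-u^2\le4/3$, then $Z\le1+\frac34(u^2-v^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $h=u^2+v^2$, $t=h-\delta>0$ and $\omega=2-u\ge0$.

Suppose first that $\omega h\ge2v$. Then $\omega v\ge2v^2/h$, so $Z\le u^2\bigl(2/h-(1-\kappa)\bigr)$. By Cauchy--Schwarz,
\[
\frac1h=\frac{(\kappa+(1-\kappa))^2}{t+\delta}\le\frac{\kappa^2}t+\frac{(1-\kappa)^2}{\delta}=\frac{\kappa^2}t+\frac{1-\kappa}2,
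\]
and hence $Z\le2\kappa^2u^2/t$.

Suppose instead that $\omega h<2v$. Then $\omega v\ge\omega^2h/2=(1-\kappa)\omega^2+\omega^2t/2$. Since $u+\omega=2$, we have $u^2+\omega^2=4-2u\omega$ and $u\omega\le1$. Thus
\begin{align*}
Z\le2-(1-\kappa)(u^2+\omega^2)-\frac{\omega^2t}2&=2\kappa u\omega-(2-4\kappa)(1-u\omega)-\frac{\omega^2t}2\\
&\le2\kappa u\omega-\frac{\omega^2t}2\ \le\ \frac{2\kappa^2u^2}t .
\end{align*}

(b) We have $u^2+\frac43-(1+\frac u2)^2=\frac34(u-\frac23)^2\ge0$, so $v\ge1+u/2$. It follows that $Z\le2-u^2/2-(2-u)(1+u/2)=0$.

(c) Fix $u$. We must show that $H(v)=1-\frac54u^2-(2-u)v+\frac34v^2$ is nonpositive for $\sqrt{(1-u^2)_+}\le v\le\sqrt{u^2+4/3}$. As $H$ is convex, it suffices to check the endpoints. At the right endpoint, $H=Z\le0$ by (b). If $u\ge1$, the left endpoint is $0$ and $H(0)<0$. If $u<1$, the left endpoint satisfies $u^2=1-v^2\le2(1-v)$, and
\[
H(v)=-\tfrac14+uv-2v(1-v)\le-\tfrac14+vu(1-u)\le0.\qedhere
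\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Scale the metric so that $r=1$. Write $a=D(x,f)$, $b=D(x,g)$, $s=D(f,g)$ and $\delta=2(1-\kappa)$. When $a\le4$, the value $Z=Z(x,g)$ is the quantity in Lemma~\ref{lem:scalar} with $u=\sqrt a$ and $v=\sqrt b$. When $a>4$, it is zero.

Put $\xi=\delta+a-b$. The hypothesis says that $\E_\mu\xi\le0$. The triangle inequality gives $b-a\le s\le a+b$, and in particular $s\ge\delta$. It is enough to find a constant $\Lambda\ge0$ such that
\begin{equation}\label{eq:dual}
Z_+\le\kappa^2+\Lambda\xi\qquad\text{for $\mu$-almost every }x .
\end{equation}

Suppose that $k=2$ and $s\le4/3$. Then $\delta=1$, $a+b\ge1$ and $b-a\le4/3$. With $\Lambda=3/4$, the right side of \eqref{eq:dual} is $1+\frac34(a-b)\ge0$, and \eqref{eq:dual} follows from Lemma~\ref{lem:scalar}(c).

In all other cases $s\ge4/3$, because $\delta\ge4/3$ when $k\ge3$. If $s=\delta$, then $b-a=s$ almost everywhere. Lemma~\ref{lem:scalar}(b) gives $Z_+=0$, and we take $\Lambda=0$. If $s>\delta$, take $\Lambda=\kappa^2/(s-\delta)$. Then
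\[
\kappa^2+\Lambda\xi=\kappa^2\,\frac{s+a-b}{s-\delta}\ge0 .
\]
By Lemma~\ref{lem:scalar}(b), it remains to bound $Z$ at points with $a\le4$ and $b-a<4/3$. If $\xi\ge0$ at such a point, Lemma~\ref{lem:scalar}(a) and $a+b\ge s>\delta$ give
\[
Z\le\frac{2\kappa^2a}{a+b-\delta}=\kappa^2+\frac{\kappa^2\xi}{a+b-\delta}\le\kappa^2+\Lambda\xi .
\]
If $\xi<0$, then $\delta<b-a<4/3$, which forces $k=2$. Since $s\ge4/3$, we have $\Lambda\le3/4$. Lemma~\ref{lem:scalar}(c) now gives $Z\le\frac14+\frac34\xi\le\kappa^2+\Lambda\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compute}}\label{sec:compute}
The algorithm truncates the integral \eqref{eq:V}, approximately minimizes the resulting convex objective, and samples from the solution. Let $\nu=z/q$, so that $\nu=2$ for \kmed and $\nu=1$ for \kmean.

\paragraph{Step 1: Truncation.}
In any metric space, $D^z$-sampling chooses at most $k$ points of $X$ in time $O(nk)$, and their expected cost is $O(\log k)\cdot\opt$~\cite[Section 5]{av07}. Replace each chosen point $s$ by its nearest location $f_s\in F$. Since $D(x,f_s)\le2D(x,s)+D(x,F)$, the expected cost remains $O(\log k)\cdot\opt$. With probability at least $0.999$, we thus obtain $C_0\subseteq F$ with $|C_0|\le k$ and
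\[
\opt\le\Delta:=\sum_xw(x)D(x,C_0)^z\le\rho\cdot\opt,\qquad\rho=O(\log k).
\]
Assume this from now on. If $\Delta=0$, the indicator vector of $C_0$ has $V_y=0$ and is $0$-good, so we return it. Otherwise, split $X$ into at most $k$ nonempty cells according to the nearest member of $C_0$. For a cell $Q$ and a point $x\in Q$, set
\[
h_Q=\Bigl(\frac{3\Delta}{w(Q)}\Bigr)^{1/z},\qquad R_x=D(x,C_0)+\frac{2h_Q}{\gamma^2}.
\]
Then
\[
\Xi:=\sum_xw(x)R_x^z\le2^{z-1}\bigl(\Delta+3k\,2^z\gamma^{-2z}\Delta\bigr)\le M\cdot\opt,\qquad\text{where }M=26k\rho/\gamma^4 .
\]
For $y\in\R_{\geq0}^F$, define
\[
\tV_y(x)=\int_0^{R_x}\bigl(1-y(\Ball(x,\tau))\bigr)_+\,d(\tau^q)\in[0,R_x^q],\qquad\Phi(y)=\sum_xw(x)\tV_y(x)^\nu .
\]
Both are convex in $y$. Let $y^*$ minimize $\Phi$ over $Y=\{y\ge0:|y|=k\}$. For $C\in F^k$, the opening $y_C\in Y$ that puts one unit on each $c_i$ satisfies $\tV_{y_C}(x)\le D(x,C)^q$. Hence $\Phi(y^*)\le\opt$.

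\paragraph{Step 2: Minimization.}
We use stochastic mirror descent~\cite{njls09}. In round $t=1,\dots,T$, the current point is $y^t\in Y$. Draw $x$ with probability $w(x)R_x^z/\Xi$. Let $\tau$ be the smaller of $R_x$ and the least radius at which the ball around $x$ has $y^t$-mass at least $1$. The vector with coordinates
\[
\ell^t_g=-\nu\,\Xi\,R_x^{-z}\;\tV_{y^t}(x)^{\nu-1}\bigl(\tau^q-D(x,g)^q\bigr)_+\ \in[-2\Xi,0]
\]
is a subgradient of $y\mapsto\Xi R_x^{-z}\tV_y(x)^\nu$ at $y^t$. Its conditional expectation is therefore a subgradient of $\Phi$ at $y^t$. It can be computed in time $O(n)$ by weighted selection.

Update the distribution $y^t/k$ by multiplicative weights with the losses $\ell^t$. The regret bound of that algorithm~\cite{fs97} states that $\sum_t\ell^t\cdot(y^t-y^*)=O(k\,\Xi\sqrt{T\log n})$. By convexity, the average $\bar y=\frac1T\sum_ty^t$ satisfies $\E\,\Phi(\bar y)-\Phi(y^*)=O\bigl(kM\sqrt{(\log n)/T}\bigr)\cdot\opt$. For a suitable $T=O(k^2M^2\gamma^{-4}\log n)$, Markov's inequality shows that with probability at least $0.999$,
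\begin{equation}\label{eq:nearopt}
\Phi(\bar y)\le\Phi(y^*)+\gamma^2\opt .
\end{equation}
Assume this as well.

\paragraph{Step 3: Sampling.}
Put
\[
\eta=\min\{1,2k\gamma\}\ge4\gamma,\qquad\zeta=\frac{\gamma^2}{1000M},\qquad N=\Bigl\lceil\frac{16\ln(1/\zeta)}{\eta\gamma}\Bigr\rceil .
\]
Draw independent Poisson variables $P_g$ with means $N\bar y_g$, and return the vector $y$ with $y_g=(1+\eta)P_g/N$. The three steps take time $\poly(k/\gamma)\cdot n\log n$ in total.

\paragraph{Size and mass.}
By the Chernoff bound, $\sum_gP_g\le(1+\eta)Nk$ except with probability $e^{-\eta^2Nk/3}\le\zeta$. In that case
\[
|\supp y|\le2Nk=O\bigl((k/\gamma+1/\gamma^2)\log(k/\gamma)\bigr),\qquad|y|\le(1+\eta)^2k\le k+6\gamma k^2 .
\]

\paragraph{Masses of balls.}
Let $E\subseteq F$ and $m=\bar y(E)$. Call $E$ \emph{preserved} if either $m\le1/2$ and $y(E)\ge m-\gamma$, or $m>1/2$ and $y(E)\ge m+\gamma$. Every preserved set satisfies
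\begin{equation}\label{eq:preserved}
(1-y(E))_+\le(1+2\gamma)(1-\bar y(E))_+ .
\end{equation}
We claim that each fixed set is preserved with probability at least $1-\zeta$. This is clear if $m=0$. Otherwise, the Poisson lower tail bound gives $\Pr[y(E)\le(1+\eta)m-t]\le\exp(-Nt^2/(8m))$ for $t\ge0$. For $m\le1/2$, take $t=\eta m+\gamma$, so that $t^2\ge4\eta\gamma m$. For $m>1/2$, take $t=\eta m-\gamma\ge\eta m/2$, so that $t^2\ge\eta\gamma m/2$. In both cases the failure probability is at most $e^{-N\eta\gamma/16}\le\zeta$.

\paragraph{Removing the truncation.}
By \eqref{eq:nearopt}, $\Phi(\bar y)\le2\Delta$. Each cell $Q$ therefore satisfies $\sum_{x\in Q}w(x)\bigl(\tV_{\bar y}(x)^\nu+D(x,C_0)^z\bigr)\le3\Delta$. So it contains a point $x_Q$ with $\tV_{\bar y}(x_Q)\le h_Q^q$ and $D(x_Q,C_0)\le h_Q$. Let $E_Q=\Ball(x_Q,h_Q/\gamma^2)$. Since $h_Q/\gamma^2\le R_{x_Q}$,
\[
\bigl(1-\bar y(E_Q)\bigr)\,(h_Q/\gamma^2)^q\le\tV_{\bar y}(x_Q)\le h_Q^q ,
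\]
and thus $\bar y(E_Q)\ge1-\gamma^{2q}\ge1-\gamma$. Except with probability $k\zeta$, all the sets $E_Q$ are preserved, and then $y(E_Q)\ge1$. The triangle inequality through the member of $C_0$ that defines $Q$ shows that $E_Q\subseteq\Ball(x,R_x)$ for all $x\in Q$. Hence $y$ is an opening and $V_y=\tV_y$.

Let $e(x)=\int_0^{R_x}\mathbf 1[\Ball(x,\tau)\text{ is not preserved}]\,d(\tau^q)$. Integrating \eqref{eq:preserved} yields
\[
V_y\le W:=(1+2\gamma)\tV_{\bar y}+e .
\]
We have $0\le e(x)\le R_x^q$ and $\E\,e(x)\le\zeta R_x^q$, so $\E\sum_xw(x)e(x)^\nu\le\zeta\,\Xi\le\gamma^2\opt/1000$. With probability at least $0.999$, therefore,
\begin{equation}\label{eq:error}
\sum_xw(x)e(x)^\nu\le\gamma^2\opt .
\end{equation}
The failure probabilities so far add up to at most $0.003+(k+1)\zeta<0.004$. It remains to check Definition~\ref{def:good}.

\paragraph{The case $z=2$.}
By \eqref{eq:nearopt} and \eqref{eq:error},
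\[
\sum_xw(x)V_y(x)\le\bigl((1+2\gamma)(1+\gamma^2)+\gamma^2\bigr)\opt\le(1+3\gamma)\,\opt .
\]

\paragraph{The case $z=1$.}
The set $\mathcal K=\{V\in\R^X:V\ge\tV_{y'}\text{ for some }y'\in Y\}$ is convex, and $V^*=\tV_{y^*}$ is its element of least norm. Hence $\langle V^*,V^*-V\rangle\le0$ for all $V\in\mathcal K$. Equivalently, $\|V-V^*\|^2\le\|V\|^2-\|V^*\|^2$. With $V=\tV_{\bar y}$, inequality \eqref{eq:nearopt} gives $\|\tV_{\bar y}-V^*\|\le\gamma\sqrt{\opt}$. Combining this with \eqref{eq:error} and $\|V^*\|\le\sqrt{\opt}$, we find that $H=W-V^*$ satisfies
\[
\|H\|\le\bigl((1+2\gamma)\gamma+2\gamma+\gamma\bigr)\sqrt{\opt}\le5\gamma\sqrt{\opt}.
\]

Now fix $C\in F^k$. We have $\|U_C\|^2\ge\opt$, and $U_C\in\mathcal K$ because $U_C\ge\tV_{y_C}$. So $\langle V^*,V^*-U_C\rangle\le0$, which also implies $\|2V^*-U_C\|\le\|U_C\|$. Therefore
\begin{align*}
\langle W,W-U_C\rangle&=\langle V^*,V^*-U_C\rangle+\langle H,2V^*-U_C\rangle+\|H\|^2\\
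&\le(5\gamma+25\gamma^2)\|U_C\|^2\le12\gamma\|U_C\|^2 .
\end{align*}
In both cases $y$ is $12\gamma$-good. \qed

\end{document}
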